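# Liquidation of an indivisible asset at a price already refused

Claude

*Autonomous unpublished manuscript*

**Abstract.** A risk averse investor sells an indivisible asset, whose price is a scalar diffusion, and may meanwhile take fair gambles orthogonal to this price. We ask whether she gains from being allowed to sell at a price that she has already refused. For $C^2$ utility functions with $U'>0>U''$, we prove that this gain vanishes for all diffusions if and only if absolute risk aversion is nonincreasing. In that case the value is approached by strategies which act only when the price sets a new record. For every other such utility function, we construct a diffusion whose optimal strategy is unique in law and runs through a cycle. With probability as close to one as we wish, it sells at a price refused many times before. Finally, when the volatility is bounded away from zero, the gain vanishes for all these utility functions if and only if the drift is nonpositive.

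## 1 Introduction

The subject of this paper is the mixed stopping and investment problem of Henderson and Hobson [7], in the general form given by Fabre, Royer and Touzi [5]. An investor chooses when to sell an indivisible asset. Until then, her cash is a martingale of her choice, with zero covariation with the asset price. She maximizes the expected utility of her total wealth at the sale.

Without gambles, it is enough to sell when the price leaves an interval, see Dayanik and Karatzas [3]. The sale then occurs at a running maximum or minimum. A sale strictly inside the range of past prices, which we call a *recall*, is therefore read as evidence against the classical model. Viefers and Strack [11] observe recall in the laboratory and explain it by regret. Henderson, Hobson and Zeng [8] show that randomized exit times suffice for any criterion depending only on the law of the sale price, so that recall is of no use for such criteria either.

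Our question is whether recall remains useless when fair gambles are available. For power utility and geometric Brownian motion, the optimal strategy of [7] sells only at a running maximum. In general, [5] obtains the value function as a limit of alternating concave envelopes. The associated strategies wait for the price to leave one interval after another, and nothing in the construction forces these intervals to be nested. The result of [8] does not apply, because the criterion now depends on the joint law of cash and price.

We show that, among smooth utility functions with $U'>0>U''$, recall is worthless for all diffusions exactly under decreasing absolute risk aversion (DARA). When DARA fails, there is a diffusion for which every optimal strategy moves back and forth between two prices, taking the same two bets over and over. We also fix the diffusion and vary the utility. If the volatility is bounded away from zero and the drift is positive somewhere, recall is strictly valuable for some risk averse investor. This covers the Black–Scholes model with positive drift.

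Several ingredients are borrowed. Under DARA, an accepted lottery is still accepted at a higher wealth, see Pratt [9] and Dybvig and Lippman [4]. This gives the first step of our positive result. The main step is to show that a gamble, once unnecessary at some price, is unnecessary there at every higher cash level. The strategies so obtained are discrete, two-sided versions of those of [7]. Our cycle is the four-point configuration of Aumann and Hart [1] and Tartar [10]; the point here is that it can be realized with any utility of our class which is not DARA. Our last construction uses Tartar's quadrant functions, and staircases like those of [2] and [7]. Wealth effects are also a known source of recall in search theory [6], where wealth is depleted by search costs. In the present model waiting is free, and cash moves only by the investor's choice.

Section 2 sets up the problem and Section 3 states the results. The DARA case is treated in Section 4, and the cycle is constructed in Section 5. The Appendix deals with prescribed price dynamics.

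## 2 Problem formulation

By a *diffusion* we mean the solution of
$$dY_t=Y_t\big[\mu(Y_t)dt+\sigma(Y_t)dB_t\big],\qquad Y_0=y>0,$$
where $\mu,\sigma:(0,\infty)\to\mathbb R$ are bounded and locally Lipschitz, and $\sigma>0$.

Let $\mathcal U$ be the set of functions $U\in C^2(0,\infty)$ with $U'>0>U''$, extended by $U(0):=U(0+)\ge-\infty$. We call $U$ *DARA* if $A:=-U''/U'$ is nonincreasing.

An *initial position* is a pair $(x,y)$ with $y>0$ and $x+y>0$. A *strategy* consists of a càdlàg martingale $X$ and a finite stopping time $\tau$ such that
$$\mathbb E[X_0]=x,\qquad [X,B]=0,\qquad X+Y\ge0\ \text{ on }[0,\tau],$$
and such that the variables $U(X_\rho+Y_\rho)^-$, for stopping times $\rho\le\tau$, are uniformly integrable. As in [7], a bet at time zero is allowed, and the filtered space carrying the Brownian motion $B$ is part of the strategy. It satisfies the usual conditions.

A strategy is *without recall* if
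$$Y_\tau\in\Big\{\min_{t\le\tau}Y_t,\ \max_{t\le\tau}Y_t\Big\}\quad\text{a.s.}$$
We compare the two value functions
$$V(x,y):=\sup_{\text{all strategies}}\mathbb E\big[U(X_\tau+Y_\tau)\big],\qquad 
V^\circ(x,y):=\sup_{\text{without recall}}\mathbb E\big[U(X_\tau+Y_\tau)\big].$$
In the problem $V^\circ$ only the sale is restricted. Gambles may still be taken at any time.

## 3 Main results

### 3.1 Prescribed utility function

A *ladder strategy* is given by prices $y_0<\dots<y_N$, one of which is $y$, and by cash thresholds $a_j,b_j$. For each $j$, either $a_j<b_j$ are finite or $a_j=b_j=\infty$, and the latter holds for $j\in\{0,N\}$. At the first visit of $y_j$, possibly at time zero, an investor with cash $\xi$ acts as follows:

- if $\xi\le a_j$, she sells;
- if $a_j<\xi<b_j$, she takes the fair bet with outcomes $a_j$ and $b_j$, and sells if she loses;
- if $\xi\ge b_j$, she keeps the asset.

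She does nothing at other times, so there is no recall. Before the sale, her cash is the maximum of $x$ and of the $b_j$ attached to the prices already visited.

**Theorem 3.1.** *Let $U\in\mathcal U$ be DARA. Then, for every diffusion and every initial position, $V(x,y)$ is the supremum of the expected utility over admissible ladder strategies. In particular $V=V^\circ$.*

The theorem allows $V=\infty$, and does not assert that the supremum is attained. It is proved in Section 4.

For the converse, consider prices $y_1<y<y_2<y_3<y_4$ and cash levels $x_2<x_4<x_1<x_3$. The associated *cycle* is the following strategy, started from $(x_1,y)$.

1. With cash $x_1$, wait until the price hits $y_1$ or $y_3$. At $y_1$, sell.
2. At $y_3$, take the fair bet with outcomes $x_3$ and $x_4$. On $x_3$, sell.
3. With cash $x_4$, wait until the price hits $y_4$ or $y_2$. At $y_4$, sell.
4. At $y_2$, take the fair bet with outcomes $x_2$ and $x_1$. On $x_2$, sell. On $x_1$, return to 1.

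**Theorem 3.2.** *Assume that $U\in\mathcal U$ is not DARA, and let $n\ge1$ and $\varepsilon\in(0,1)$. Then there are a diffusion, with $\sigma\equiv1$ and $\mu\in C_c^\infty(0,\infty)$, and a cycle such that:*

*(i) the cycle is optimal at $(x_1,y)$, and the law of $(X,Y)_{\cdot\wedge\tau}$ is the same for all optimal strategies;*

*(ii) $V^\circ(x_1,y)<V(x_1,y)<\infty$;*

*(iii) with probability at least $1-\varepsilon$, the asset is sold at the price $y_2$, after at least $n$ round trips of the price between $y_2$ and $y_3$.*

The proof is given in Section 5. The two theorems yield a characterization of DARA.

**Corollary 3.3.** *A function $U\in\mathcal U$ is DARA if and only if $V=V^\circ$ for every diffusion.*

### 3.2 Prescribed price dynamics

The diffusion of Theorem 3.2 is fitted to $U$, so one may hope that standard price models exclude recall for all preferences. Our next result shows that they do not. Set
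$$\kappa(y):=\frac{2\mu(y)}{y\,\sigma(y)^2}.$$

**Theorem 3.4.** *Assume that $\kappa(y')>\max\{0,\kappa(y'')\}$ for some $y'<y''$. Then $V^\circ(x,y)<V(x,y)$ for some bounded $U\in\mathcal U$ and some initial position.*

This is proved in the Appendix.

**Corollary 3.5.** *Assume that $\inf\sigma>0$. Then $V=V^\circ$ for every $U\in\mathcal U$ if and only if $\mu\le0$.*

**Proof.** If $\mu\le0$, total wealth is a supermartingale up to $\tau$, and immediate sale is optimal by Jensen's inequality. Otherwise $\kappa$ is positive somewhere and tends to zero at infinity, so Theorem 3.4 applies. $\square$

**Remark 3.6.** The setting of [5] extends that of [7] in two directions, which behave differently here. Power utility keeps recall worthless for every diffusion. Geometric Brownian motion with positive drift does not keep it worthless for every utility.

## 4 Characterizing the value function under DARA

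### 4.1 Upper bound

Let $S$ be a scale function of $Y$, so that $S'>0$ and $S''=-\kappa S'$, and let $R:=S^{-1}$. Then $Z:=S(Y)$ is a continuous local martingale with $[X,Z]=0$. Set
$$\bar D:=\{(x,z):x+R(z)\ge0\},\qquad \bar U(x,z):=U(x+R(z)).$$
A function of $(x,z)$ is *biconcave*, *biconvex* or *biaffine* if it is concave, convex or affine in each variable separately. Biaffine functions of $(X,Z)$ are local martingales. The next lemma isolates the argument of [5, Lemma 4.2].

**Lemma 4.1.** *Let $F$ be continuous, biconcave and bounded below on $\{x+R(z)>-\eta\}$, for some $\eta>0$. For every strategy, $F(X,Z)_{\cdot\wedge\tau}$ is a supermartingale with initial mean at most $F(x,S(y))$.*

**Proof.** Stop $Z$ when it leaves a compact interval. Near the corresponding part of $\bar D$, a fine mollification of $F$ is smooth, biconcave and bounded below. In Itô's formula for this function, the cross term vanishes and the other second order terms are nonpositive. So are the jump terms, as only $X$ jumps. We thus have a local supermartingale bounded below, hence a supermartingale. Fatou's lemma removes the mollification and the stopping. The initial mean is bounded by Jensen's inequality. $\square$

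A *plan* is a martingale in $\bar D$ with finitely many steps, each of which splits the current point into two points of a horizontal or vertical line. Its *payoff* is the mean of $\bar U$ at the terminal point. A plan with finite payoff defines a strategy: horizontal steps are fair bets, and vertical steps are exits of $Z$ from intervals.

A concave envelope in one variable is a supremum over two-point splittings. Hence the supremum of the payoffs of all plans is the limit $\bar U^\infty$ of the alternating concave envelopes of $\bar U$. By [5, Lemma 4.1], on the interior of $\bar D$ this biconcave function is either identically $+\infty$, or finite and continuous. In the second case we apply our Lemma 4.1 to $\bar U^\infty(\cdot+2\eta,\cdot)$ and let $\eta\downarrow0$. In both cases we recover, with our conventions, the result of [5, Theorem 3.2]:
$$V(x,y)=\sup\{\text{payoffs of plans starting at }(x,S(y))\}.\tag{4.1}$$

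### 4.2 Construction of a maximizing sequence

**Proof of Theorem 3.1.** Fix a plan with finite payoff. By (4.1), it suffices to find ladder strategies which do as well, up to an arbitrarily small error. We proceed in four steps.

*Step 1: reduction to a lattice.* Let $z_0<\dots<z_N$ be the $z$-coordinates used by the plan, and set $y_j:=R(z_j)$. Take $\delta>0$ smaller than all the gaps $y_j-y_{j-1}$, and define
$$\Lambda:=\{(\xi,z_j)\in\bar D:\ \xi\in x+\delta\mathbb Z,\ 0\le j\le N,\ \bar U(\xi,z_j)>-\infty\}.$$
Round the cash levels of the plan up to $x+\delta\mathbb Z$, and adjust the probabilities so that the bets stay fair. For small $\delta$ this gives a plan in $\Lambda$, whose payoff tends to the original one as $\delta\downarrow0$.

Let $u_j(\xi)$ be the supremum of the payoffs of plans in $\Lambda$ starting at $(\xi,z_j)$. We shall attain $u$ by a ladder strategy. By Jensen's inequality,
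$$U(\xi+y_j)\le u_j(\xi)\le U(\xi+y_N).\tag{4.2}$$
Note that $U(\xi+y_N)-U(\xi+y_0)$ stays bounded as $\xi\to\infty$.

Write $z_j=p_jz_{j+1}+(1-p_j)z_{j-1}$, and define the *cost of waiting*
$$G_j(\xi):=u_j(\xi)-p_ju_{j+1}(\xi)-(1-p_j)u_{j-1}(\xi),$$
with $G_j(\xi):=\infty$ if one of the two vertical neighbours is not in $\Lambda$. The function $u$ is the smallest majorant of $\bar U$ which is concave along the rows and columns of $\Lambda$. Hence $G_j\ge0$. Moreover, if $u_j(\xi)>U(\xi+y_j)$ and $G_j(\xi)>0$, then both horizontal neighbours are in $\Lambda$ and
$$u_j(\xi+\delta)-2u_j(\xi)+u_j(\xi-\delta)=0.\tag{4.3}$$
Otherwise $u$ could be lowered at this one point. By the choice of $\delta$, the leftmost point of a row has neither a left nor a lower neighbour, so $u=\bar U$ there.

*Step 2: the sale threshold.* By DARA, $U'(w+\delta)/U'(w)$ is nondecreasing in $w$. Thus $U(\cdot+\delta)$ is a strictly increasing convex function of $U$. By Jensen's inequality, if a plan is strictly better than immediate sale, so is its translate by $\delta$ in the cash variable. Consequently, for some $a_j$ in row $j$, or $a_j=\infty$,
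$$u_j(\xi)>U(\xi+y_j)\iff \xi>a_j.$$

*Step 3: the waiting threshold.* Assume $a_j<\infty$. We first claim that $G_j$ vanishes at some point to the right of $a_j$. If not, $u_j$ is affine on $[a_j,\infty)$ by (4.3). Then $u_j-U(\cdot+y_j)$ is convex there, zero at $a_j$, and positive at $a_j+\delta$. It is therefore unbounded, which contradicts (4.2). In particular $a_0=a_N=\infty$.

Let $b_j$ be the first zero of $G_j$ to the right of $a_j$. By (4.3),
$$u_j\ \text{ is affine on }[a_j,b_j].\tag{4.4}$$
The function $G_j$ is finite on $[b_j,\infty)$, and its second difference at any $\xi>b_j$ is nonnegative. Indeed, if $G_j(\xi)=0$, this follows from $G_j\ge0$. If $G_j(\xi)>0$, it follows from (4.3) and the concavity of $u_{j\pm1}$. So $G_j$ is convex on $[b_j,\infty)$. It is bounded there by (4.2), hence nonincreasing. We conclude that
$$G_j(\xi)=0\quad\text{for all }\xi\ge b_j.\tag{4.5}$$

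*Step 4: verification.* Consider the ladder strategy with these thresholds, observed at the successive passages of $Y$ from one ladder price to an adjacent one. Cash does not decrease before the sale. Hence, whenever the investor keeps the asset at $y_j$, at a first or a later visit, her cash $\xi$ is at least $b_j$.

By (4.5), waiting then preserves the mean of $u$. It also keeps wealth at least $\xi+y_{j-1}$, where $(\xi,z_{j-1})\in\Lambda$. By (4.4), the bets preserve the mean of $u$ as well. The process $X$ is a bounded martingale which moves by finitely many jumps, and $\tau$ is at most the exit time of $(y_0,y_N)$. So the strategy is admissible. Since $u=\bar U$ at the sale, its expected utility is $u(x,S(y))$. $\square$

## 5 Optimal strategy without DARA

In this section we prove Theorem 3.2. We choose the scale function so that $\bar U$ lies below a biaffine function and touches it at exactly four points.

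### 5.1 Construction of the diffusion

*Step 1: a biaffine majorant.* Take $0<w'<w''$ with $A(w')<A(w'')$, and let $\bar w<w''$ be the largest minimizer of $A$ on $[w',w'']$. Given $\bar x<0$, choose $c$ so that $H:=(U-c)/U'$ satisfies $H(\bar w)=\bar x$. Then
$$(H-\bar x)'=A\,(H-\bar x)+(1+A\bar x).$$
For $\bar x=-1/A(\bar w)$, the last term is negative on $(\bar w,w'']$, so $H(w'')<\bar x$. Increasing $\bar x$ slightly, we obtain
$$H(\bar w)=\bar x<0,\qquad H'(\bar w)>0,\qquad H(w'')<\bar x.\tag{5.1}$$

For $z\le z_+:=-U'(w'')$, let $I(z)\in[0,w'']$ be the unique maximizer of $U(w)+zw$ over $w\ge0$, and let $\tilde U(z)$ be the maximum. Set
$$h(z):=\frac{c-U(I(z))}{z},\qquad g(z):=\frac{\tilde U(z)-c}{z}=I(z)-h(z).$$
By (5.1), $U(w'')<c$, so $h<0$. Since $\tilde U'=I$, we have $g'=h/z>0$. The function $g$ is $C^1$, and it is $C^2$ except possibly at $-U'(0+)$. By the definition of $\tilde U$, for $x+g(z)\ge0$,
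$$U(x+g(z))\le \ell(x,z):=c-xz,\quad\text{with equality iff }x=h(z).\tag{5.2}$$
For each $w>0$ we have $0\le c-U(I(z))\le c-U(w)+|z|w$. Hence $h(z)\to0$ as $z\to-\infty$.

*Step 2: the four points.* Let $\bar z:=-U'(\bar w)$. As $h(-U'(w))=H(w)$, (5.1) gives $z'<\bar z<z''<z_+$ such that
$$h(-\infty)>\bar x,\qquad h<\bar x\text{ on }[z',\bar z),\qquad h>\bar x\text{ on }(\bar z,z''],\qquad h(z_+)<\bar x.$$
Take $z'<z_0<z_2<\bar z<z_3<z''$, with $z_0,z_2,z_3$ close to $\bar z$, and write $x_i:=h(z_i)$ for $i\geq1$. We take $z_2$ so much closer to $\bar z$ than $z_3$ that $(\bar x-x_2)/(x_3-\bar x)$ is as small as we wish.

Let $r:=\varepsilon/(4n)$, and choose $\eta$ with $r/2\le\eta/(\bar x-x_2)\le r$. By continuity, there are $z_1<z'$ and $z_4\in(z'',z_+)$ with
$$x_1=\bar x+\eta,\qquad x_4=\bar x-\eta.$$
Excluding one value of $\eta$, we ensure that $z_1\ne-U'(0+)$. Now $x_2<x_4<\bar x<x_1<x_3$. We set $P_i:=(x_i,z_i)$ for $1\le i\le4$, and $p:=(x_1,z_0)$.

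Consider the cycle with these levels, started from $p$. Its conditional probabilities of sale at stages 1, 2 and 3 are at most
$$\frac{z_3-z_0}{\bar z-z'},\qquad \frac{2(\bar x-x_2)}{x_3-\bar x},\qquad \frac{z_3-z_2}{z''-\bar z}.$$
We make their sum smaller than $\varepsilon r/4$. At stage 4 the probability of sale is $q=2\eta/(x_1-x_2)\in[r/2,2r]$. The mean number of rounds begun is at most $1/q$, so a sale elsewhere than at $P_2$ has probability at most $\varepsilon/2$. A sale at $P_2$ within the first $n$ rounds has probability at most $nq\le\varepsilon/2$. This will give (iii).

*Step 3: the scale function.* Fix $z_-<z_1$ and $J:=[z_-,z_+]$. We choose $R\in C^\infty(\mathbb R)$, affine on each side of $J$, such that
$$R\le g\text{ on }J\text{ with equality exactly at }z_1,\dots,z_4,\qquad 0<R'(z_+)\le R'\le R'(z_-).\tag{5.3}$$
To do so, start from a smooth $C^1$-approximation of $g$ from below which touches $g$ only at these four points. It exists because $g$ is $C^2$ near them. Then raise its slope to the left of $z_1$, and lower its slope to the right of $z_4$.

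Adding a constant to all prices and subtracting it from all cash levels leaves wealth unchanged. We may thus treat $R$ as positive on $J$, without changing notation. Then $S:=R^{-1}$ is a scale function for $\sigma\equiv1$ and $\mu(y):=-yS''(y)/(2S'(y))$, which belongs to $C_c^\infty(0,\infty)$. We set $y_i:=R(z_i)$ and $y:=R(z_0)$.

By (5.2) and (5.3), $\bar U\le\ell$ on $\bar D_J:=\bar D\cap\{z\in J\}$, with equality only at the $P_i$. Since $-z\ge U'(w'')>U'(\infty)$ on $J$, for every neighbourhood $O$ of these four points there is $c_O>0$ such that
$$\ell-\bar U\ge c_O(1+|x|)\quad\text{on }\bar D_J\setminus O.\tag{5.4}$$

### 5.2 Optimality and uniqueness of the cycle

**Proof of Theorem 3.2 (i).** *Step 1: optimality.* Let $\theta$ be the hitting time of $\{z_-,z_+\}$ by $Z$. By (5.3), $R$ lies below its tangents at $z_\pm$. So, between $\theta$ and $\tau$, wealth is dominated by a nonnegative local martingale which agrees with it at $\theta$. By Jensen's inequality, replacing $\tau$ by $\tau\wedge\theta$ does not lower the expected utility. Nor does it create recall.

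If $\tau\le\theta$, the local martingale $\ell(X,Z)_{\cdot\wedge\tau}$ is bounded below. Hence $V(x_1,y)\le\ell(p)$. The cycle is admissible, has bounded $(X,Z)$, and ends at one of the $P_i$. It therefore attains $\ell(p)$.

*Step 2: uniqueness.* Let $(X,\tau)$ be optimal. Then so is $(X,\tau\wedge\theta)$, which must end at one of the $P_i$. Thus $\tau<\theta$. The supermartingale $\ell(X,Z)_{\cdot\wedge\tau}$ has equal initial and terminal means, and a bounded terminal value, so it is a bounded martingale. Hence $X_{\cdot\wedge\tau}$ is bounded, and all biaffine functions of $(X,Z)_{\cdot\wedge\tau}$ are bounded martingales.

In particular $Z_{\cdot\wedge\tau}\in[z_1,z_4]$. As $Z$ immediately crosses any level it hits, the sale occurs at the latest when $Z$ hits $z_1$ or $z_4$.

On $\{t\le\tau,\ Z_t>z_3\}$, the martingale $(X-x_4)(Z-z_3)$ vanishes at the earlier of $\tau$ and the next visit to $z_3$. So $X_t=x_4$ on this event. Likewise $X_t=x_1$ on $\{t\le\tau,\ Z_t<z_2\}$, and in particular $X_0=x_1$. By right-continuity, at any stopping time $\rho\le\tau$:

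- if $Z_\rho=z_3$, then either $\rho=\tau$ and $X_\rho=x_3$, or $\rho<\tau$ and $X_\rho=x_4$;
- if $Z_\rho=z_2$, then either $\rho=\tau$ and $X_\rho=x_2$, or $\rho<\tau$ and $X_\rho=x_1$.

Now start at a stopping time where $X=x_1$ and $Z<z_3$, and stop at the earlier of $\tau$ and the next visit to $z_3$. The martingale $(x_1-X)(z_3-Z)$ starts at zero and ends nonnegative, so it vanishes. Thus $X=x_1$ before this visit, and an earlier sale can only occur at $P_1$. The martingale $(X-x_4)(Z-z_2)$ gives the analogous statement for stage 3.

Finally, the successive hitting times of $z_3$ and $z_2$ are predictable, so the jumps of $X_{\cdot\wedge\tau}$ at these times are centred given the strict past. The strategy therefore follows the cycle. $\square$

### 5.3 Strict value of recall

**Proof of Theorem 3.2 (ii).** Fix $z^*\in(z_3,z_4)$, let $\rho$ be its hitting time, and set
$$\psi(x,z):=(x_1-x)(\bar z-z)+\alpha\Big(\frac{z_0+z_1}2-z\Big),\qquad \chi(x,z):=(\bar x-x)(z-z^*).$$
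For small $\alpha>0$, the function $\psi$ is positive at $P_1,P_2,P_3$, while $\psi(p)<0$. The function $\chi$ is positive at $P_1,P_3,P_4$. Choose $C>0$ with $(\psi+C\chi)(P_4)>0$. Since $\chi$ vanishes on $\{z=z^*\}$,
$$N_t:=\psi(X_t,Z_t)+C\,\mathbf 1_{\{t\ge\rho\}}\chi(X_t,Z_t)$$
is a local martingale.

Let $(X,\tau)$ be without recall. We may assume $\tau\le\theta$. For a small enough neighbourhood $O$ of the $P_i$, independent of the strategy, we have $N_\tau\ge0$ whenever $(X_\tau,Z_\tau)\in O$. This is clear near $P_1$ and $P_3$. Near $P_4$, it holds because $\rho\le\tau$. Near $P_2$, we have $z_0<Z_\tau<z^*$, so the absence of recall forces $\rho>\tau$.

Outside $O$ we use (5.4). For some small $\beta>0$, again independent of the strategy, we get
$$\bar U(X_\tau,Z_\tau)\le\ell(X_\tau,Z_\tau)+\beta N_\tau,$$
and the local martingale $\ell(X,Z)+\beta N$ is bounded below up to $\tau$. Therefore
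$$V^\circ(x_1,y)\le\ell(p)+\beta\psi(p)<\ell(p)=V(x_1,y).\qquad\square$$

## 6 Appendix: prescribed price dynamics

We now prove Theorem 3.4, with fresh notation. The scale function is given, so we first build a biconcave function and then read $U$ off it. The resulting investor gambles at record lows, and lowers her asking price after each win. Points and functions are written in the coordinates $(x,y)$ or $(x,z)$ as convenient, with $z=S(y)$. Biconcavity always refers to $(x,z)$.

*Step 1: a biaffine function.* Since $\kappa$ is locally Lipschitz, there is a point of differentiability $\bar y$ with $\kappa(\bar y)>0>\kappa'(\bar y)$. Set
$$\ell(x,y):=(c-S(y))\,x,\qquad h(y):=\frac{S(y)-c}{S'(y)},\qquad T:=\partial_y-\partial_x.$$
Then $T\ell=S'(y)(h(y)-x)$ and $h'=1+\kappa h$. Choose $c$ so that $h(\bar y)=-1/\kappa(\bar y)$. This gives $h'(\bar y)=0$ and $h''(\bar y)=\kappa'(\bar y)h(\bar y)>0$.

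Let $K$ be a closed square in the $(x,y)$-plane, centred at $\bar p:=(h(\bar y),\bar y)$, with half-side $r<\bar y$. We take $r$ so small that, on $K$, we have $\ell_x>0$ and $T^2\ell>0$, and $h'(y)$ has the sign of $y-\bar y$. Let $\bar w:=h(\bar y)+\bar y$. On $K\cap\{x+y\ge\bar w\}$, the function $\ell$ has a strict minimum at $\bar p$.

We can therefore fix a level $M'$ and a small $\delta\in(0,r/2)$ with the two properties below. To state them, we translate the $x$-axis, together with $\ell$, $h$ and $K$, so that $\bar w=\delta$.

- (a) $\ell>M'$ on $\partial K\cap\{x+y\ge-\delta\}$.
- (b) For $0\le w\le2\delta$, the minimum of $\ell$ on $K\cap\{x+y=w\}$ is less than $M'$, and is attained at a point with $|y-\bar y|<r/2$.

Take $y_-<\bar y<y_+$ with $h(y_-)=h(y_+)=:x_1$, so close to $\bar y$ that $[h(\bar y),x_1]\times[y_-,y_+]$ lies in the interior of $K':=K\cap\{0\le x+y\le2\delta\}$.

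*Step 2: a perturbation.* For $t\in[0,1]$, let $z_t:=S(\bar y)-t\Delta$ and $x_t:=x_1-(1-t)\epsilon$. As $h'(y_+)>0$, we can fix $k,\Delta>0$ such that $z_1>S(y_-)$ and
$$S'(y_+)<k\,(S(y_+)-z_t)<S'(y_+)\big(1+h'(y_+)\big)\quad\text{for all }t.\tag{6.1}$$
The functions $Q_{a,b}(x,z):=(a-x)^+(z-b)^+$ are biconvex, so
$$v:=\ell-k\epsilon\int_0^1Q_{x_t,z_t}\,dt$$
is biconcave. It is $C^{1,1}$ and piecewise $C^2$ on $K$, and $v-\ell=O(\epsilon)$ in $C^1(K)$. For small $\epsilon>0$, it satisfies $v_x>0$, (a) and (b). Differentiation gives
$$\partial_yTv=\partial_yT\ell+O(\epsilon),\qquad \partial_xTv=-S'(y)+\pi(x,y)+O(\epsilon),\tag{6.2}$$
where $\pi(x_t,y):=k(S(y)-z_t)^+$ for $0<t<1$, and $\pi:=0$ outside the strip $\{x_0<x<x_1\}$.

Let $\Gamma:=K'\cap\{Tv=0\}$. It is contained in a band $|x-h(y)|\le C\epsilon$, which meets the strip only near $(x_1,y_-)$ and $(x_1,y_+)$. Near the first point, $\pi=0$. Near the second, (6.1) and (6.2) give
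$$0<\partial_xTv<\partial_yTv\quad\text{inside the strip}.\tag{6.3}$$
Hence $T^2v=\partial_yTv-\partial_xTv>0$ throughout the band. It follows that, for $0\le w\le2\delta$, the set $\Gamma$ meets $\{x+y=w\}$ in exactly one point, which is the minimizer of $v$ on $K\cap\{x+y=w\}$.

For small $\epsilon$, the set $\Gamma$ has the following properties in the coordinates $(x,z)$. The first follows from (6.3), and the others from $Tv=S'(y)(h(y)-x)+O(\epsilon)$ and the fact that $v=\ell$ on $\{z\le z_1\}$.

- (Γ1) For each $t$, there is exactly one point $(x_t,\zeta_t)\in\Gamma$ with $\zeta_t\ge z_1$. Moreover $\zeta_t>z_0$, and $\zeta_t$ is strictly decreasing in $t$.
- (Γ2) For each $t$, there is a point $(\xi_t,z_t)\in\Gamma$. Also $(x_1,S(y_-))\in\Gamma$.
- (Γ3) For some $x^*<x_0$, the points of $\Gamma$ with $z_1\le z\le z_0$ have $x<x^*$, and those with $z\ge\zeta_1$ have $x>x^*$.

*Step 3: the utility function.* Define
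$$U(w):=\min_{|y-\bar y|\le r/2}v(w-y,y)\ \text{ for }0\le w\le2\delta,\qquad U(w):=M:=U(2\delta)\ \text{ for }w\ge2\delta.$$
Then $U$ is continuous, concave and nondecreasing, and $M<M'$. It suffices to prove $V^\circ<V$ at some point for this $U$. Indeed, let $\varphi$ be a smooth probability density supported in $(0,1)$. The bounded functions $\int U(w+\eta s)\varphi(s)ds-\eta e^{-w}$ belong to $\mathcal U$ and converge uniformly to $U$ as $\eta\downarrow0$. Their values $V$ and $V^\circ$ converge as well.

Let $Q$ be continuous and biconvex. For small $\eta\ge0$, set
$$F_\eta:=\min\{v-\eta Q,M'\}\ \text{ on }K,\qquad F_\eta:=M'\ \text{ outside }K.$$
On $\{x+y>-\delta\}$, this function equals $M'$ near $\partial K$ by (a). So Lemma 4.1 applies to it. Since $v_x>0$, we have $v>M$ on $K\cap\{x+y>2\delta\}$. Hence $F_0\ge\bar U$ on $\bar D$, and $F_0-\bar U$ is bounded away from zero outside any neighbourhood of $\Gamma$.

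We claim that the value at $p:=(x_0,z_0)$ is $v(p)$. Lemma 4.1 gives the upper bound. For the lower bound, note that $v$ is affine on $\{x\le x_t,\ z=z_t\}$, on $\{x=x_t,\ z\ge z_t\}$, and on $\{x=x_1\}$. Consider the following plan.

- At $(x_t,z_t)$, with $t=i/n<1$ and $t':=t+1/n$, take the bet with outcomes $\xi_t$ and $x_{t'}$. On $\xi_t$, sell.
- On $x_{t'}$, wait until $Z$ hits $\zeta_{t'}$, and sell, or hits $z_{t'}$, and repeat.
- From $(x_1,z_1)$, sell when $Z$ hits $\zeta_1$ or $S(y_-)$.

All sales occur on $\Gamma$, where $\bar U=v$. Waiting preserves the mean of $v$. Each of the $n$ bets lowers it by $O(n^{-2})$, because $v$ is $C^{1,1}$. Letting $n\to\infty$ proves the claim. In particular $v(p)\le M$.

*Step 4: a limit of strategies without recall.* Assume, for a contradiction, that there is a sequence of strategies without recall whose expected utilities tend to $v(p)$. Let $\rho$ be the hitting time of $z^*:=\zeta_{1/2}$. Denote by $P_n$ and $P'_n$ the states at the times $\tau_n$ and $\rho\wedge\tau_n$, and let $E_n:=\{\rho\le\tau_n\}$. By Lemma 4.1,
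$$F_\eta(p)\ge\mathbb E[F_\eta(P_n')],\qquad F_\eta(P_n')\ge\mathbb E[F_\eta(P_n)\mid\mathcal F_{\rho\wedge\tau_n}].\tag{6.4}$$
For $\eta=0$, the mean gaps in these inequalities tend to zero, and so does the mean of $(F_0-\bar U)(P_n)$. Thus $\operatorname{dist}(P_n,\Gamma)\to0$ in probability. Since $\bar U\le M$, we also have $(F_0(P'_n)-M)^+\to0$ in mean.

Along a subsequence, $(P_n,P_n',\mathbf 1_{E_n})$ therefore converges in law to some $(P,P',\mathbf 1_E)$, with $P\in\Gamma$ and $P'\in K\cap\{v\le M\}$. Write $P=(X,Z)$ and $P'=(X',Z')$. The following closed conditions pass to the limit:
$$Z'=z^*\text{ and }Z\notin(z_0,z^*)\ \text{ on }E,\qquad Z\le z^*\ \text{ outside }E.\tag{6.5}$$
The second one comes from the absence of recall.

For small $\eta$, we have $F_\eta=v-\eta Q$ on $K\cap\{v\le M\}$. Passing to the limit in (6.4), we see that the linear functionals
$$L(Q):=\mathbb E[Q(P)]-Q(p),\qquad L'(Q):=\mathbb E\big[(Q(P)-Q(P'))\mathbf 1_E\big]$$
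vanish at $v$, and are nonnegative on continuous biconvex functions. They also vanish at $\ell$, which is biaffine. By the definition of $v$ and continuity in $t$,
$$L(Q_{x_t,z_t})=L'(Q_{x_t,z_t})=0\quad\text{for all }t\in[0,1].\tag{6.6}$$

*Step 5: an identity.* Let $(C,X^\circ,z^\circ)$ stand for $(\Omega,x_0,z_0)$ or for $(E,X',z^*)$. For $0\le s<s'\le1$, set
$$\Gamma_{s,s'}:=\{(x_t,\zeta_t):s<t<s'\},\qquad G_s:=\{X\le x_s,\ Z\ge z_s\}.$$
We show that, if $C\cap\{P\in\Gamma_{s,s'}\}$ is a null event, then
$$\mathbb E\big[\mathbf 1_{C\cap G_s}(a-X)(Z-b)\big]=(z^\circ-b)\,\mathbb E\big[\mathbf 1_C(a-X^\circ)^+\big],\qquad a\in[x_s,x_{s'}],\ b\in\mathbb R.\tag{6.7}$$
Take first $b=z_t$ with $s<t<s'$. By (Γ1), the value of $L$, respectively $L'$, at $Q_{a,b}$ is
$$\mathbb E\big[\mathbf 1_{C\cap\{X\le x_s\}}(a-X)(Z-b)^+\big]-(z^\circ-b)\,\mathbb E\big[\mathbf 1_C(a-X^\circ)^+\big].$$
This is nonnegative and concave in $a\in[x_s,x_{s'}]$. By (6.6), it vanishes at the interior point $x_t$, so it vanishes identically.

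For $a=x_{s'}$, the first expectation is then affine in $b\in(z_{s'},z_s)$. Thus $Z$ does not charge this interval on $C\cap\{X\le x_s\}$. This proves (6.7) for these $b$, and then for all $b$, as both sides are affine in $b$.

*Step 6: conclusion.* We first check that
$$\mathbb P[P\in\Gamma_{0,1/2}]>0.\tag{6.8}$$
Otherwise (6.7) with $C=\Omega$ gives $\mathbb E[\mathbf 1_{G_0}(a-X)(Z-b)]=(a-x_0)(z_0-b)$. Comparing coefficients, we find $\mathbb P[G_0]=1$ and $\mathbb E[P]=p$. This forces $P=p$, whereas $p\notin\Gamma$ by (Γ3).

Next, the arc $\Gamma_{1/2,1}$ lies in $\{z_0<z<z^*\}$, so by (6.5) it is not charged on $E$. We apply (6.7) with $C=E$ and $b=z^*$. The left side is affine in $a$ and vanishes on an interval, so it vanishes at $a=x^*$:
$$\mathbb E\big[\mathbf 1_{E\cap G_{1/2}}(x^*-X)(Z-z^*)\big]=0.$$
On $E\cap G_{1/2}$, either $z_{1/2}\le Z\le z_0$ or $Z\ge z^*$. In both cases the integrand is nonpositive, by (Γ3). It is strictly negative on $\{P\in\Gamma_{0,1/2}\}$, because $Z>z^*$ there and this event is contained in $E\cap G_{1/2}$ by (6.5). This contradicts (6.8), and Theorem 3.4 is proved. $\square$
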